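# TOTAL VARIATION AND LOCAL EDGEWORTH EXPANSIONS FOR STUDENT'S t STATISTIC: THE CRITICAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $k\ge1$. We show that the $k$-term Edgeworth expansion for Student's t statistic holds uniformly over all Borel sets, with remainder $o(N^{-k/2})$, if the distribution of the observations has a finite moment of order $k+2$ and Hausdorff dimension greater than $1-1/(2k)$. The distribution may be singular. For every $k$ the conclusion fails for some compactly supported distribution of dimension exactly $1-1/(2k)$. For a local form of the expansion, away from the origin, the critical dimension is $1-1/(2k+2)$. With a finite third moment and dimension greater than $1/2$, the bootstrap is almost surely second-order correct uniformly over unions of polynomially many intervals.

2020 *Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 28A80, 42B10.

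*Key words and phrases.* Student's statistic, Edgeworth expansion, total variation, local limit theorem, bootstrap, Hausdorff dimension.

## 1. Introduction and Results

Let $X_1,X_2,\dots$ be independent observations with common distribution $F$, mean $\mu$ and variance $0<\sigma^2<\infty$. Student's statistic is
$$T_N=\sqrt N\,(\overline X-\mu)/\hat\sigma,\qquad \overline X=N^{-1}\sum_{i=1}^NX_i,\qquad \hat\sigma^2=N^{-1}\sum_{i=1}^N(X_i-\overline X)^2,$$
with $T_N=0$ if $\hat\sigma=0$. Put $X=(X_1-\mu)/\sigma$. When $\mathbf E|X|^{k+2}<\infty$, the $k$-term Edgeworth expansion of $T_N$ is the signed measure $G_{k,N}$ with distribution function
$$\Phi(x)+\sum_{j=1}^kN^{-j/2}q_j(x)\Phi'(x).$$
Here $\Phi$ is the standard normal distribution function, and the polynomial $q_j$ is determined by the first $j+2$ moments of $X$, see Hall (1987). For example, $q_1(x)=(2x^2+1)\mathbf EX^3/6$.

Most work on this expansion concerns half-lines. Hall (1987) approximated the distribution function of $T_N$ with error $o(N^{-k/2})$ for non-singular $F$ with $k+2$ moments, the number needed to define $G_{k,N}$. Bloznelis and Putter (1998) weakened the smoothness assumption for $k=1$. They showed that a third moment and a non-lattice $F$ suffice, both for the expansion and for second-order correctness of the bootstrap. They also reached the error $O(N^{-1})$ under a fourth moment and Cramér's condition.

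Less is known about the total variation error
$$\Delta_{k,N}=\sup_B\big|\mathbf P\{T_N\in B\}-G_{k,N}(B)\big|,$$
where $B$ runs over all Borel sets. The theorem of Bhattacharya and Ghosh (1978) gives $\Delta_{k,N}=o(N^{-k/2})$ if $F$ has $2k+4$ moments and an absolutely continuous component whose density is positive on an interval. Beckedorf and Rohde (2022) obtained local and total variation expansions for self-normalized sums of symmetric observations. Their total variation remainder is $O(N^{-k/2})$ for a bounded density with $2k+4$ moments. For the standardized mean some absolute continuity is indispensable: it converges in total variation only if a convolution power of $F$ is non-singular, see Prokhorov (1952).

We show that Student's statistic needs no absolute continuity, and we determine, order by order, how large a Hausdorff dimension can take its place. Write
$$\dim F=\inf\{\dim_HE:\ E\text{ is a Borel set},\ F(E)=1\}.$$
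Every non-singular distribution has dimension one.

**Theorem 1.** *Let $k\ge1$. Assume that $\mathbf E|X|^{k+2}<\infty$ and $\dim F>1-\frac1{2k}$. Then*
$$\Delta_{k,N}=o(N^{-k/2})\qquad\text{as}\quad N\to\infty.$$

Theorem 1 contains Hall's theorem. Under the same moment condition it passes from half-lines to all Borel sets, and it admits singular distributions. The bound on the dimension is exact for every $k$, see Theorem 5.

Nothing similar is true for the standardized mean. Let the binary digits of $X_1\in[0,1]$ vanish at the positions $n^3<j\le n^3+n$, $n\ge1$, and let the other digits be independent and fair. Then $\dim F=1$, so Theorem 1 applies for all $k$. But $X_1+\dots+X_N$ lies within $N2^{-n^3-n}$ of $2^{-n^3}\mathbb Z$ for every $n$. Hence the mean is singular for all $N$.

Next we measure the error against the Lebesgue measure $|B|$ of the set. For $\delta,A>0$ write
$$\Lambda_{k,N}(\delta,A)=\sup_B\frac{|\mathbf P\{T_N\in B\}-G_{k,N}(B)|}{|B|},$$
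where $B$ runs over the Borel subsets of $\{|x|\ge\delta\}$ with $|B|\ge N^{-A}$. Some lower bound on $|B|$ is needed, because $F$ may have atoms.

**Theorem 2.** *Let $k\ge0$. Assume that $\mathbf E|X|^{\max\{k+2,3\}}<\infty$ and $\dim F>1-\frac1{2k+2}$. Then, for all $\delta,A>0$,*
$$\Lambda_{k,N}(\delta,A)=o(N^{-k/2})\qquad\text{as}\quad N\to\infty.$$

**Bootstrap.** Let $T_N^*$ be Student's statistic, centered at $\overline X$, of $N$ draws with replacement from $\mathbb X=\{X_1,\dots,X_N\}$. Its conditional distribution is discrete, so it cannot be accurate on all Borel sets. It is accurate at every polynomial resolution. Let $\mathcal B_N(A)$ be the class of unions of at most $N^A$ intervals.

**Theorem 3.** *Assume that $\mathbf E|X|^3<\infty$ and $\dim F>1/2$. Then, for every $A>0$,*
$$\sup_{B\in\mathcal B_N(A)}\big|\mathbf P\{T_N\in B\}-\mathbf P\{T_N^*\in B\mid\mathbb X\}\big|=o(N^{-1/2})\qquad a.s.$$

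Theorems 1 and 2 come from a bound that separates the effect of the moments from that of the dimension. Write
$$\varepsilon_N=\varepsilon_N(F)=N^{-k/2}\,\mathbf E|X|^{k+2}\min\{1,|X|/\sqrt N\},\qquad \Gamma(s)=\frac1{4(1-s)},\qquad\Gamma(1)=\infty.$$
A non-degenerate distribution $F_0$ is *uniformly perfect* if there are $C>1$ and $c<1$ such that $F_0((x-r,x+r))\le c\,F_0((x-Cr,x+Cr))$ whenever the larger interval does not contain the support of $F_0$. Every non-atomic self-similar distribution has this property, see Algom and Orponen (2025).

**Theorem 4.** *Let $k\ge1$ and $\mathbf E|X|^{k+2}<\infty$. If $\dim F>1/2$, then for every $\gamma<\Gamma(\dim F)$ and all $\delta,A>0$,*
$$\Delta_{k,N}=O(\varepsilon_N+N^{-\gamma}),\qquad \Lambda_{k,N}(\delta,A)=O(\varepsilon_N+N^{1/2-\gamma}).\tag{1.1}$$
*If $F$ dominates a positive multiple of a compactly supported uniformly perfect distribution, then (1.1) holds for every $\gamma$, whatever the dimension of $F$.*

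In particular, $\Delta_{1,N}=O(N^{-1})$ if $\mathbf EX^4<\infty$ and $\dim F>3/4$. For the Cantor distribution the expansions of all orders hold in total variation.

The exponent $\Gamma(s)$ cannot be increased.

**Theorem 5.** *For every $s\in[1/2,1)$ there is a distribution $F$ on $[0,1]$ with $\dim F=s$ such that, for every $k\ge0$,*
$$\limsup_{N\to\infty}N^{\Gamma(s)}\Delta_{k,N}>0,\qquad\limsup_{N\to\infty}N^{\Gamma(s)-1/2}\Lambda_{k,N}(1/2,1)>0.\tag{1.2}$$

Since $\Gamma(1-\frac1{2k})=k/2$, Theorems 1 and 2 both fail at their critical dimensions, even for bounded observations. These thresholds are exact among conditions on the dimension alone. They are not necessary for an individual $F$, by the second part of Theorem 4. We do not claim that the threshold in Theorem 3 is exact.

**Remark.** The proofs work with the self-normalized sum $\sum(X_i-\mu)/(\sum(X_i-\mu)^2)^{1/2}$. The theorems therefore hold for that statistic too, with its own Edgeworth polynomials.

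## 2. Proofs

Student's statistic is a function of $\sum(X_i,X_i^2)$ whose level lines are parabolas. We combine their curvature with an averaged bound for the characteristic function of $(X,X^2)$, in the way Falconer (1985) treated distance sets. The averaged bound is due to Orponen, Puliatti and Pyörälä (2024) and rests on the Furstenberg set theorem of Ren and Wang (2023). The exact power of $N$ comes from counting the frequencies at which the characteristic function has modulus close to one. There we add such frequencies to one another, an idea of Halász (1977). The moments are handled by Lindeberg's method.

Unless stated otherwise, $\mu=0$, $\sigma=1$ and $N$ is large. We write $x\ll y$ if $|x|\le Cy$, where $C$ may depend on $F$ and on fixed parameters such as $k,\alpha,\gamma,\delta,A$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. The total variation of a signed measure $\nu$ is $\|\nu\|$.

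For a distribution $F_0$ and $z=(\xi,\tau)\in\mathbb R^2$ put
$$\varphi(z)=\int\exp\{i(\xi x+\tau x^2)\}\,F_0(dx).$$
We say that $F$ satisfies condition $(A_\alpha)$ if $F=aF_0+(1-a)F_1$, where $0<a\le1$, $F_0$ and $F_1$ are distributions, $F_0$ has compact support, and for some $p\ge2$,
$$\int_{|z|\le R}|\varphi(z)|^p\,dz\ll R^\alpha,\qquad R\ge1.\tag{$A_\alpha$}$$
An affine change of $x$ acts on $|\varphi|$ by a linear change of $z$, so it preserves this condition.

*Proof of Theorems 1 and 2.* By dominated convergence, $\varepsilon_N=o(N^{-k/2})$. In Theorem 1 we have $\Gamma(\dim F)>k/2$, and in Theorem 2 we have $\Gamma(\dim F)>(k+1)/2$. Apply Theorem 4. For $k=0$ apply it with $k=1$, and note that $G_{1,N}-G_{0,N}$ has density $O(N^{-1/2})$.

*Proof of Theorem 4.* Combine Lemma 4.1 with the following proposition.

**Proposition 2.1.** *Assume $(A_\alpha)$ with $0<\alpha<1/2$. Let $k\ge1$ and $\mathbf E|X|^{k+2}<\infty$. Then (1.1) holds for every $\gamma<1/(4\alpha)$.*

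We need some more notation. Write
$$S=\sum X_i,\qquad Q=\sum X_i^2,\qquad U=S/\sqrt Q,\qquad y(x)=x(1+x^2/N)^{-1/2},$$
with $U=0$ if $Q=0$. Unless all observations coincide, $U=y(T_N)$. Hence
$$\sup_B\big|\mathbf P\{T_N\in B\}-\mathbf P\{U\in y(B)\}\big|\quad\text{is negligible.}\tag{2.1}$$
Note that $0<y'\le1$ and $y''\ll1$.

Let $Z,Z'$ be independent copies of the vector $(x,x^2)$, where $x$ has distribution $F_0$. Put
$$D(z)=(1-|\varphi(z)|^2)^{1/2}=\big(\tfrac12\mathbf E|1-e^{iz\cdot(Z-Z')}|^2\big)^{1/2}.$$
The function $D$ is even, subadditive and Lipschitz. By Lemma 4.1, $F_0$ has no atoms, so the covariance matrix of $Z$ is non-singular. As $Z$ is bounded, there is $c_0>0$ such that
$$D(z)\gg|z|\qquad\text{for}\quad|z|\le2c_0.\tag{2.2}$$

Fix an even $C^\infty$ function $\omega$ that equals one on $[0,1]$, is non-increasing on $[1,2]$ and vanishes on $[2,\infty)$. Put
$$m=\lfloor aN/4\rfloor,\qquad t=m^{-1/2},\qquad L=\ln N,\qquad\Omega(w)=\omega(w_1/L)\,\omega(w_2/L).$$

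*Proof of Proposition 2.1.* In Steps 1 and 2 we consider a more general sample. The observations are independent, with mean zero, variance one and $\mathbf E|X_i|^{k+2}\ll1$. Only those with indices in a set $I$, of size at least $(N-1)/2$, are required to have distribution $F$.

*Step 1. Conditioning.* Generate each $X_i$, $i\in I$, by first choosing $F_0$ or $F_1$, with probabilities $a$ and $1-a$. Let $\mathbb I$ be the indicator of the event that $F_0$ is chosen at least $m$ times. On this event, call the first $m$ such observations the block. Given the choices and all other observations, the block is an i.i.d. sample from $F_0$. Write
$$W=t\sum_{\rm block}\big((X_i,X_i^2)-\mathbf EZ\big),\qquad u=tS-W_1,\qquad v=t^2Q-tW_2.$$
The pair $(u,v)$ does not depend on the values in the block, and
$$U=\frac{u+W_1}{(v+tW_2)^{1/2}}.$$
With $v_0=\int x^2F_0(dx)>0$ we have
$$v\ge v_0,\qquad u^2\le Nv,\tag{2.3}$$
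the second inequality by Cauchy–Schwarz. Rosenthal's inequality for $S$ and $W_1$, and Jensen's inequality applied to $v\le v_0+t^2Q$, give
$$\mathbf E\,\mathbb I\,(|u|^{k+2}+v^{5/4})\ll1.\tag{2.4}$$
By Hoeffding's inequality, $1-\mathbf E\,\mathbb I\,\Omega(W)$ is negligible.

*Step 2. Low and high frequencies.* Fix $(u,v)$ satisfying (2.3), and put $r=(v+tw_2)^{1/2}$. On the support of $\Omega$ we have $r\asymp\sqrt v$. The map $w\mapsto(u+w_1)/r$ carries $\Omega(w)f(w)\,dw$ to the measure with density
$$\Pi f(y)=\int(\Omega f)(yr-u,w_2)\,r\,dw_2.$$
Let $\psi$ be the characteristic function of $W$, so that $|\psi(z/t)|=|\varphi(z)|^m$. Put $\chi(z)=\omega(|z|/c_0)$ and
$$f_m(w)=(2\pi)^{-2}\int e^{-i\theta\cdot w}\psi(\theta)\chi(t\theta)\,d\theta,\qquad\ell(\cdot\,;u,v)=\Pi f_m,\qquad J_z=\Pi(e^{-iz\cdot w/t}).$$
For a bounded $C^\infty$ function $h$, apply Fourier inversion to $\Omega(w)h((u+w_1)/r)$. Conditionally on $(u,v)$ we get
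$$\mathbf E\,\Omega(W)h(U)=\int h\ell\,dy+\frac m{(2\pi)^2}\int\psi(z/t)(1-\chi(z))\Big(\int hJ_z\,dy\Big)dz.\tag{2.5}$$

For every $\beta>\alpha$ and $\epsilon>0$,
$$m\int_{|z|\ge c_0}|\varphi(z)|^m|z|^{-\beta}dz\ll N^{\epsilon-\beta(1-\alpha)/(2\alpha)}.\tag{2.6}$$
Indeed, put $\eta=L/\sqrt N$. The part of the integral where $D\le\eta$ is bounded by Lemma 4.2. Elsewhere $|\varphi|^m\le|\varphi|^p\exp\{-(m-p)\eta^2/2\}$. That part is negligible, because $(A_\alpha)$ makes $|\varphi|^p|z|^{-\beta}$ integrable over $|z|\ge c_0$.

Now use Lemma 4.3 with $\beta=1/(2-2\alpha)$, and (2.6) with this $\beta$ and with $\beta=1/2$. The last term of (2.5) converges absolutely and equals $\int he\,dy$ for a function $e$ satisfying
$$\|e\|_1\ll(|u|+v)L^2N^\epsilon\big(N^{-1/4-(1-\alpha)/(4\alpha)}+N^{-1/(4\alpha)}\big)\ll(|u|+v)N^{-\gamma},$$
$$\sup_{|y|\ge\delta}|e(y)|\ll v^{5/4}N^{\epsilon+1/4-(1-\alpha)/(4\alpha)}\ll v^{5/4}N^{1/2-\gamma}.$$
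Take expectations and use (2.4). The distribution of $U$ equals
$$\bar\ell(y)\,dy+\bar e(y)\,dy+\mathcal R(dy),\qquad\bar\ell(y)=\mathbf E\,\mathbb I\,\ell(y;u,v),\tag{2.7}$$
where $\|\mathcal R\|$ is negligible, $\|\bar e\|_1\ll N^{-\gamma}$, and $\bar e(y)\ll N^{1/2-\gamma}$ for $|y|\ge\delta$. By Lemma 3.1, $\bar\ell$ and $\bar\ell'$ are bounded uniformly in $N$.

*Step 3. Replacing the two halves of the sample.* Write $\nu\sim\nu'$ if $\|\nu-\nu'\|\ll\varepsilon_N+N^{-\gamma}$ and, for all fixed $\delta,A>0$,
$$|\nu(B)-\nu'(B)|\ll(\varepsilon_N+N^{1/2-\gamma})|B|+N^{-A},\qquad B\subset\{|x|\ge\delta\}.$$
Since $\varepsilon_N\gg N^{-(k+1)/2}$, it suffices to show that the distribution $P_N$ of $T_N$ satisfies $P_N\sim G_{k,N}$.

Lemma 4.4 provides a compactly supported distribution $\tilde F$ with a uniform component and the same first $k+2$ moments as $F$. By Lemma 4.1, $\tilde F$ satisfies $(A_\alpha)$ for every $\alpha>0$. Also $\varepsilon_N(\tilde F)\ll N^{-(k+1)/2}$.

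Let $I$ be the first half of the sample, and change the distribution of the second half from $F$ to $\tilde F$. By (2.7) and Lemma 3.2, the old and new distributions of $U$ are related by $\sim$. Next let $I$ be the second half, with $\tilde F$ in the role of $F$, and change the first half to $\tilde F$. The same argument applies. By (2.1), $P_N\sim\tilde P_N$, where $\tilde P_N$ is the distribution of $T_N$ under $\tilde F$.

*Step 4. The expansion under $\tilde F$.* We use the following case of Theorem 2(a) of Bhattacharya and Ghosh (1978): if the observations are bounded and have an absolutely continuous component whose density is positive on an interval, then $\Delta_{j,N}=o(N^{-j/2})$ for every $j$. Let $\tilde g$ be the density of the expansion with $j=2k+2$ terms under $\tilde F$.

Apply (2.7) to a sample from $\tilde F$, with $k+1$ in place of $\gamma$, and put $\tilde\ell(x)=\bar\ell(y(x))y'(x)$. Then $\tilde P_N\sim\tilde\ell\,dx$, and $\|\tilde\ell-\tilde g\|_1\ll N^{-k-1}$. Both functions are Lipschitz uniformly in $N$. Therefore
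$$\|\tilde\ell-\tilde g\|_\infty\ll\|\tilde\ell-\tilde g\|_1^{1/2}\ll N^{-(k+1)/2}.$$
The polynomials $q_1,\dots,q_k$ are the same for $F$ and $\tilde F$. So $\tilde g$ differs from the density of $G_{k,N}$ by $O(N^{-(k+1)/2})$ in both $L^1$ and $L^\infty$. Hence $\tilde P_N\sim G_{k,N}$, and the proposition is proved.

*Proof of Theorem 3.* By Lemma 4.1, $(A_\alpha)$ holds with some $\alpha<1/2$, where $F_0$ is $F$ conditioned on a compact set $E$. Fix $1/2<\gamma<1/(4\alpha)$ and take $k=1$. Let $F^*$ be the standardized empirical distribution. Let $F_0^*$ be the empirical distribution of the $n$ observations that fall in $E$, and let $D^*$ be the corresponding function $D$.

The constants in (2.2), (2.4) and Lemmas 3.1, 3.2 and 4.3 depend on the distributions only through a lower bound for $a$, a bound for the support of $F_0$, a lower bound for the covariance matrix of $Z$, and a bound for the third moments. By the strong law, almost surely these constants can be chosen independent of large $N$ for $F^*$, with the correspondingly rescaled $F_0^*$ as its component. It remains to replace (2.6).

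Given $n$, the quantity $D^*(z)^2$ is $1-1/n$ times a $U$-statistic with kernel in $[0,2]$ and mean $D(z)^2$. By Hoeffding (1963, Section 5), this $U$-statistic obeys the Chernoff bound for a mean of $\lfloor n/2\rfloor$ independent copies of its kernel. Put $\eta=L/\sqrt N$. If $n\ge aN/2$ and $D(z)\ge4\eta$, it follows that $D^*(z)<2\eta$ has conditional probability at most $\exp\{-cL^2\}$. Use a grid of mesh $1/N$, the Lipschitz property of $D$ and $D^*$, and the Borel–Cantelli lemma. Almost surely, for large $N$,
$$|z|\le N^{A+3},\quad D^*(z)\le\eta\qquad\text{imply}\qquad D(z)\le5\eta.$$
Standardization changes $z$ by a linear map tending to the identity. Lemma 4.2 therefore gives (2.6) for $F^*$, with the integral restricted to $|z|\le N^{A+2}$. Here the region $D^*>\eta$ contributes a negligible amount because its area is polynomial in $N$.

Let $h$ be smooth, with
$$0\le h\le1,\qquad\|h^{(j)}\|_\infty\ll N^{(A+1)j},\quad j\ge1.\tag{2.8}$$
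By (2.3), all derivatives of positive order of $(u+w_1)/r$ are bounded on the support of $\Omega$. Integration by parts in $w$ shows that the part $|z|>N^{A+2}$ of (2.5) is negligible. Thus $\mathbf Eh(U)=\int h\bar\ell\,dy+O(N^{-\gamma})$ also when the block is taken from observations with distribution $F^*$.

Given $\mathbb X$, repeat Step 3 with $F^*$ in place of $\tilde F$. Lemma 3.2 shows that the values of $\mathbf Eh(U)$ under $F$ and under $F^*$ differ by
$$O\Big(N^{-\gamma}+\varepsilon_N(F)+\varepsilon_N(F^*)+N^{-1/2}\Big|\int x^3\,d(F^*-F)\Big|\Big).$$
This is $o(N^{-1/2})$ almost surely, by the strong law. For the third term use $\sqrt N\varepsilon_N(F^*)\le K^4/\sqrt N+\int_{|x|>K}|x|^3dF^*$ with $K$ large.

Finally, let $B\in\mathcal B_N(A)$. The indicator of $y(B)$ lies between two functions $h_-\le h_+$ that satisfy (2.8) and agree outside a set of measure $O(1/N)$. Under $F$, (2.7) gives $\mathbf E(h_+-h_-)(U)\ll N^{-1}+N^{-\gamma}$. Since (2.1) holds for $F^*$ as well, the theorem follows.

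*Proof of Theorem 5.* We push a quadratic polynomial of $X$ close to a lattice. A related interplay of the linear and quadratic parts of a statistic underlies the counterexample of Bentkus, Götze and van Zwet (1997). Put
$$\lambda=N^{2\Gamma(s)},\qquad b=\lambda/N\ge1,\qquad h_N(y)=\exp\{-N(y-1)^2-i\lambda y^2\}.$$
For a non-atomic compactly supported $F$, let $\Theta_N(F)=\lambda^{1/2}|\mathbf Eh_N(U)|$, where $U$ is computed from the centered observations.

*Step 1.* We show that $\limsup\Theta_N(F)>0$ implies (1.2). Let $\nu=P_N-G_{k,N}$.

The integral $\int h_N(y(x))\,G_{k,N}(dx)$ is negligible. Indeed, $h_N$ is exponentially small for $|y-1|\ge1/4$, and on $|y-1|\le1/2$ each integration by parts in $y$ gains a factor $\sqrt N/\lambda\le N^{-1/2}$. So, along a subsequence,
$$\int|h_N(y(x))|\,|\nu|(dx)\gg\lambda^{-1/2}=N^{-\Gamma(s)}.\tag{2.9}$$
This gives the first part of (1.2).

For the second part write $\Lambda=\Lambda_{k,N}(1/2,1)$, and cut $[1/2,2]$ into intervals $I$ of length $\asymp N^{-1/2}$. One of the two sets in the Hahn decomposition of $I$, say $I'$, has measure at least $|I|/2$. Hence $|\nu|(I)=|2\nu(I')-\nu(I)|\le3\Lambda|I|$. Up to a negligible term, the left side of (2.9) is therefore $O(\Lambda N^{-1/2})$, as required.

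*Step 2.* Let $F$ have a compactly supported $C^\infty$ density $f$, with mean zero and variance one. Let $\varphi$ be the characteristic function of $(X,X^2)$. Put $z_N=(\xi_N,\tau_N)=(2b\sqrt N,-b)$ and
$$K(\theta)=\binom{2N}N^{-1}\big(2\cos(\theta/2)\big)^{2N}=\sum_{|l|\le N}\hat K(l)e^{il\theta}.$$
Then $0\le K\le2\sqrt N$, $0\le\hat K(l)\le\hat K(0)=1$ and $\hat K(1)=N/(N+1)$. Let $F_N$ be the distribution with density proportional to $K(\xi_Nx+\tau_Nx^2)f(x)$.

Integration by parts gives, for some $c>0$ and all $A$,
$$\varphi(\xi,\tau)\ll|\xi|^{-A}\qquad\text{if}\quad|\tau|\le c|\xi|,\tag{2.10}$$
and the same bound holds if $f$ is multiplied by a fixed smooth function. Hence the normalizing constant of $F_N$ differs negligibly from one, and so does its second moment. Its mean is negligible, and $F_N\to F$ weakly.

The derivative of $\xi_Nx+\tau_Nx^2$ is of order $\xi_N$ on the support of $f$. Thus $F_N(I)\ll\min\{\sqrt N|I|,\ |I|+\xi_N^{-1}\}$ for every interval $I$. Since $\xi_N^{1-s}\asymp N^{s/2}$, this gives
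$$F_N(I)\ll|I|^s,\qquad|I|\le1.\tag{2.11}$$

We now evaluate $\Theta_N(F_N)$. In this step let $r=\sqrt{Q/N}$. The choice of $z_N$ gives the identity
$$h_N(U)\,e^{iz_N\cdot(S,Q)}=\exp\{-N(U-1)^2-i\lambda(U-r)^2\}.\tag{2.12}$$
Define
$$H(S,Q)=h_N(U)\,\omega\Big(\frac{\sqrt N(U-1)}L\Big)\,\omega\Big(\frac{Q-N}{\sqrt NL}\Big),\qquad H_1=He^{iz_N\cdot(S,Q)}.$$
Inserting these cut-offs changes expectations negligibly under both $F$ and $F_N$, by Hoeffding's inequality and the Gaussian factor in $h_N$. Centering at the mean of $F_N$ also has a negligible effect, because $h_N'\ll\lambda$.

On the support of $H$, the functions $\sqrt N(U-1)$ and $\sqrt N(r-1)$ are $O(L)$, and their derivatives in $(S,Q)$ are bounded. By (2.12), the derivatives of $H_1$ of order $j$ are $O((bL)^j)$. Consequently $\hat H_1(z)=\int H_1(x)e^{-iz\cdot x}dx$ has $L^1$ norm $N^{O(1)}$, and the integral of $|\hat H_1|$ over $|z|>bN^{1/4}$ is negligible.

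Let $\varphi_N$ be the characteristic function of $(x,x^2)$ under $F_N$. Up to the normalizing constant,
$$\varphi_N(z-z_N)=\sum_l\hat K(l)\,\varphi(z+(l-1)z_N).$$
For $|z|\le bN^{1/4}$, the terms with $l\ne1$ have a negligible sum, by (2.10). Therefore
$$\mathbf E_{F_N}H=(2\pi)^{-2}\int\hat H_1(z)\varphi_N(z-z_N)^Ndz=\hat K(1)^N\,\mathbf E_FH_1+\text{negligible}.\tag{2.13}$$

Under $F$, let $\rho_N$ be the density of $w=N^{-1/2}(S,Q-N)$. We have $\varphi(z)\ll|z|^{-1/2}$ by (4.1), $|\varphi(z)|<1$ for $z\ne0$, and (2.2). Fourier inversion then shows that $\rho_N$ has a uniformly bounded gradient and converges uniformly to $\rho$, the centered normal density with the covariance matrix of $(X,X^2)$.

Put $d=\sqrt N(r-1)=w_2/(1+r)$ and substitute $U=r+\zeta/\sqrt N$, so that $w_1=Ur$. Up to a negligible term,
$$\mathbf E_FH_1=N^{-1/2}\int_{|w_2|\le L}\int e^{-(\zeta+d)^2-ib\zeta^2}\,r\rho_N(r^2+r\zeta/\sqrt N,w_2)\,d\zeta\,dw_2.$$
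Replace the factor $r\rho_N$ by its value at $\zeta=-d$. Its derivative in $\zeta$ is $O(N^{-1/2})$, so by (4.1) the inner integral changes by $O((bN)^{-1/2})$. Moreover,
$$\int e^{-(\zeta+d)^2-ib\zeta^2}d\zeta=\Big(\frac\pi{1+ib}\Big)^{1/2}\exp\Big\{-\frac{ib}{1+ib}\,d^2\Big\}.$$
The ratio $ib/(1+ib)$ has real part at least $1/2$. It tends to $\kappa=1$ if $s>1/2$, and equals $\kappa=(1+i)/2$ if $s=1/2$. By dominated convergence and (2.13),
$$\Theta_N(F_N)\to c(F):=e^{-1}(\pi|\kappa|)^{1/2}\Big|\int e^{-\kappa w^2/4}\rho(1,w)\,dw\Big|.\tag{2.14}$$
The last integral is a complex Gaussian integral, so it is not zero. Thus $c(F)$ is a positive continuous function of the non-singular covariance matrix of $(X,X^2)$.

*Step 3.* Let $\mathcal S$ be the set of distributions with a $C^\infty$ density supported in $[0,1]$ such that
$$\sup_{0<|I|\le1}\frac{F(I)}{|I|^s\ln(e^2/|I|)}<1,$$
where $I$ runs over intervals. This set is not empty. Let $\mathcal M$ be its weak closure, a compact metrizable space. Every $F\in\mathcal M$ satisfies $F(I)\ll|I|^{s'}$ for each $s'<s$. Hence it has no atoms and $\dim F\ge s$. The functions $\Theta_N$ and $c$ are continuous on $\mathcal M$, and $c_*=\min_{\mathcal M}c>0$.

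Let $F\in\mathcal S$. Standardize it, construct $F_N$, and undo the standardization. Then $F_N\in\mathcal S$ for large $N$. For short intervals this follows from (2.11), and for the others from uniform convergence of the distribution functions. By (2.14), each open set
$$\{F\in\mathcal M:\ \Theta_N(F)>c_*/2\ \text{ for some }N\ge n\},\qquad n=2,3,\dots,$$
is dense in $\mathcal M$. By Baire's theorem some $F$ belongs to all of them, and by Step 1 it satisfies (1.2). If its dimension exceeded $s$, Theorem 4 with $k>2\Gamma(s)$ would contradict (1.2). Hence $\dim F=s$, and the theorem is proved.

## 3. Expansions

We use the notation of Steps 1 and 2 in the proof of Proposition 2.1. Write $\|g\|_*=\|g\|_1+\|g\|_\infty$ for functions of $y$.

**Lemma 3.1.** *For fixed $i,j\ge0$, all $u\in\mathbb R$ and all $v\ge v_0$,*
$$\|\partial_u^i\partial_v^j\ell\|_*\ll\sqrt v+(1+|u|)^j,\qquad\|\partial_y\ell\|_\infty\ll v.$$

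*Proof of Lemma 3.1.* We have $\psi(\theta)=\varphi_c(t\theta)^m$, where $\varphi_c$ is the characteristic function of $Z-\mathbf EZ$. Its gradient is $O(|z|)$, and its higher derivatives are bounded. By (2.2), $|\varphi_c(z)|\le e^{-c|z|^2}$ on the support of $\chi$. Hence each derivative of order $n$ of $\psi(\theta)\chi(t\theta)$ is $O((1+|\theta|)^ne^{-c|\theta|^2/2})$. It follows that each derivative of $f=\Omega f_m$ is $O((1+|w|)^{-A})$ for every $A$, uniformly in large $N$.

Put $w_1=yr-u$. Since $\partial_v=(2r)^{-1}\partial_r$ and $r\partial_rw_1=w_1+u$, the function $\partial_u^i\partial_v^j\{rf(yr-u,w_2)\}$ is a linear combination of the terms
$$r^{1-2j}(w_1+u)^l\,\partial_1^{i+l}f(w_1,w_2),\qquad0\le l\le j.$$
Each term is $O(r^{1-2j}(1+|u|)^j(1+|w|)^{-3})$. Integration in $w_2$ gives the $L^\infty$ bound. Integration in $y$ and $w_2$, with $dw_1=r\,dy$, gives the $L^1$ bound. Finally, $\partial_y\ell=\int r^2\partial_1f\,dw_2\ll v$.

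**Lemma 3.2.** *Let $F'$ and $F''$ have mean zero, variance one and absolute moments of order $k+2$ bounded by a constant. If the common distribution of the $X_i$, $i\notin I$, is changed from $F'$ to $F''$, then $\bar\ell$ changes in the norm $\|\cdot\|_*$ by*
$$O\Big(\varepsilon_N(F')+\varepsilon_N(F'')+\sum_{l=3}^{k+2}N^{1-l/2}\Big|\int x^l\,d(F'-F'')\Big|\Big).$$

*Proof of Lemma 3.2.* Write $M=\sqrt v+(1+|u|)^{k+2}$. We claim that there are functions $\ell_l(\cdot\,;u,v)$ with $\|\ell_l\|_*\ll M$ such that, for all real $\zeta$,
$$\Big\|\ell(\cdot\,;u+\zeta,v+\zeta^2)-\sum_{l=0}^{k+2}\ell_l\,\zeta^l\Big\|_*\ll M\min\{|\zeta|^{k+2},|\zeta|^{k+3}\}.\tag{3.1}$$
For $|\zeta|\le1$, expand first in $v$, with a remainder involving $\partial_v^{k+2}$, and then in $u$, with a remainder involving $\partial_u^{k+3}$. By Lemma 3.1, the remainders and the monomials of degree above $k+2$ are $O(M|\zeta|^{k+3})$. For $|\zeta|>1$, the function $\ell(\cdot\,;u+\zeta,v+\zeta^2)$ has norm $O(\sqrt v+|\zeta|)$, and the polynomial has norm $O(M|\zeta|^{k+2})$. This proves (3.1).

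Replace the observations one at a time. For $i\notin I$ we have $(u,v)=(u'+tX_i,v'+t^2X_i^2)$, where $(\mathbb I,u',v')$ is independent of $X_i$ and $v'\ge v_0$. By (2.4), $\mathbf E\,\mathbb I\,M(u',v')\ll1$. Apply (3.1) at $(u',v')$ with $\zeta=tX_i$, and take expectations. The terms with $l\le2$ cancel. Those with $l\ge3$ contribute $O(N^{-l/2}|\int x^ld(F'-F'')|)$. The remainders contribute $O((\varepsilon_N(F')+\varepsilon_N(F''))/N)$. Summation over $i$ proves the lemma.

## 4. Auxiliary Results

We quote two theorems. In both, $F_0$ is a distribution on $[-1,1]$.

(a) Orponen, Puliatti and Pyörälä (2024, Theorem 1.1). Let $0\le s\le1$, and suppose that $F_0(I)\ll|I|^s$ for all intervals $I$. Then for every $\alpha>2-\min\{3s,1+s\}$ there is $p$ such that $\int_{|z|\le R}|\varphi|^pdz\ll R^\alpha$ for $R\ge1$.

(b) Algom and Orponen (2025, Theorem 1.2). If $F_0$ is uniformly perfect, the same conclusion holds for every $\alpha>0$.

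We also use van der Corput's lemma, see Stein (1993, Chapter VIII). Let $\Psi$ be real and smooth on an interval, with $|\Psi^{(j)}|\ge\lambda>0$. Suppose that $j=2$, or that $j=1$ and $\Psi'$ is monotone. Then, with an absolute constant,
$$\int ge^{i\Psi}\ll\lambda^{-1/j}\big(\|g\|_\infty+\|g'\|_1\big).\tag{4.1}$$

**Lemma 4.1.** *(i) If $\dim F>1/2$, then $(A_\alpha)$ holds for every $\alpha>1-\dim F$, with $F_0$ equal to $F$ conditioned on a compact set.*

*(ii) If $F$ dominates a positive multiple of a compactly supported uniformly perfect distribution, then $(A_\alpha)$ holds for every $\alpha>0$.*

*(iii) If $(A_\alpha)$ holds with $\alpha<2$, then $F_0$ has no atoms.*

*Proof of Lemma 4.1.* Choose $s$ with $\max\{1/2,1-\alpha\}<s<\dim F$. The set of $x$ for which $\sup_{r>0}r^{-s}F((x-r,x+r))=\infty$ has $s$-dimensional Hausdorff measure zero, see Mattila (1995, Theorem 6.9). So it does not carry $F$. Hence, for large $C$, the compact set
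$$E=\{|x|\le C:\ F((x-r,x+r))\le Cr^s\ \text{ for all }r>0\}$$
has positive probability, and $F(E\cap I)\ll|I|^s$ for all intervals $I$. After rescaling, (a) gives (i). In the same way (b) gives (ii). Since $|\varphi|\le1$, we may always take $p\ge2$.

If $F_0$ has an atom, then by Wiener's theorem the average of $|\varphi|^2$ over $|z|\le R$ has a positive limit. By Jensen's inequality, the integral in $(A_\alpha)$ is then of order $R^2$. This proves (iii).

The next lemma determines the exponent $\Gamma$.

**Lemma 4.2.** *Assume $(A_\alpha)$ with $0<\alpha<1/2$. Fix $c>0$ and $\beta>\alpha$. For all small $\eta>0$,*
$$\int_{|z|\ge c,\ D(z)\le\eta}|z|^{-\beta}dz\ll\eta^{2+\beta(1-\alpha)/\alpha}.$$

*Proof of Lemma 4.2.* Let $R\ge c$, and suppose that $E_R=\{R\le|z|<2R:\ D(z)\le\eta\}$ is not empty. Choose a maximal set of points $z_1,\dots,z_n\in E_R$ with mutual distances greater than $c_0$. Every $z\in E_R$ is within $c_0$ of some $z_i$. Since $D(z-z_i)\le2\eta$, (2.2) gives $|z-z_i|\ll\eta$. Thus $E_R$ has area $O(n\eta^2)$.

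Put $j=\lfloor1/(10\eta)\rfloor$ and consider the $nj$ points
$$z_i+5lz_1,\qquad1\le i\le n,\quad0\le l<j.$$
They lie in the disc of radius $10jR$. Two of them with the same $l$ are more than $c_0$ apart, and two with different $l$ are at least $5R-4R\ge c$ apart. By subadditivity, $D\le5j\eta\le1/2$ at each point. As $\varphi$ is Lipschitz, $|\varphi|\ge1/2$ on disjoint discs of a fixed radius around these points. Condition $(A_\alpha)$ gives $nj\ll(jR)^\alpha$, that is,
$$n\ll(R/R_0)^\alpha,\qquad R_0=\eta^{-(1-\alpha)/\alpha}.$$
Since $n\ge1$, we also have $R\gg R_0$. Summing over the values $R=2^ic$ with non-empty $E_R$, we bound the integral by a constant times
$$\eta^2\sum_{R\gg R_0}(R/R_0)^\alpha R^{-\beta}\ll\eta^2R_0^{-\beta}.$$
This proves the lemma.

**Lemma 4.3.** *Fix $0<\beta<1$ and $\delta>0$. If (2.3) holds and $|z|\ge c_0$, then*
$$\|J_z\|_1\ll L^2(|u|+v)\big(t^{1/2}|z|^{-1/2}+|z|^{-\beta}\big),\qquad\sup_{|y|\ge\delta}|J_z(y)|\ll v^{5/4}(t|z|)^{-1/2}.$$

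*Proof of Lemma 4.3.* We have $J_z(y)=\int_{-2L}^{2L}ge^{-i\Psi}dw_2$, where
$$g=\omega\Big(\frac{yr-u}L\Big)\,\omega\Big(\frac{w_2}L\Big)\,r,\qquad\Psi=\frac{\xi(yr-u)+\tau w_2}t.$$
Since $r$ is monotone in $w_2$, each factor $\omega$ has variation at most two. Hence $\|g\|_\infty+\|g'\|_1\ll\sqrt v$. Furthermore,
$$\Psi'=\frac{\xi y}{2r}+\frac\tau t,\qquad\Psi''=-\frac{t\xi y}{4r^3},$$
and $\Psi'$ is monotone. The function $J_z$ vanishes unless $|y|\le Y:=2(|u|+2L)/\sqrt v$. For such $y$, (2.3) gives $|y|/(2r)\le C_1/t$ with a constant $C_1$.

Suppose first that $|\tau|\ge2C_1|\xi|$. Then $|\Psi'|\gg|z|/t$, and (4.1) gives $J_z\ll t\sqrt v/|z|$. Both assertions follow.

In the remaining case $|\xi|\asymp|z|$. By (4.1) with $j=2$,
$$J_z(y)\ll v^{5/4}(t|z||y|)^{-1/2},\tag{4.2}$$
which proves the second assertion. For the first, put $y_*=-2\sqrt v\,\tau/(t\xi)$ and $\varrho=\sqrt v/r$. Then $|\varrho-1|\le2tL/v$ and
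$$\Psi'=\frac\xi{2\sqrt v}\big(\varrho(y-y_*)+(\varrho-1)y_*\big).$$
Let $V$ be the interval $|y-y_*|\le8tL|y_*|/v$. On $V$ we have $|y|\asymp|y_*|$, and $V$ meets $[-Y,Y]$ only if $|y_*|\le2Y$. By (4.2),
$$\int_V|J_z|\,dy\ll L\,(\sqrt v\,Y)^{1/2}\,t^{1/2}|z|^{-1/2}\ll L^2(|u|+v)\,t^{1/2}|z|^{-1/2}.$$
Outside $V$ we have $|\Psi'|\ge|\xi||y-y_*|/(4\sqrt v)$. The trivial bound and (4.1) with $j=1$ give
$$J_z(y)\ll\min\Big\{L\sqrt v,\ \frac v{|z||y-y_*|}\Big\}\le(L\sqrt v)^{1-\beta}v^\beta|z|^{-\beta}|y-y_*|^{-\beta}.$$
The integral of the right side over $[-Y,Y]$ is
$$O\big((L\sqrt v\,Y)^{1-\beta}v^\beta|z|^{-\beta}\big)=O\big(L^2(|u|+v)|z|^{-\beta}\big).$$
This proves the lemma.

**Lemma 4.4.** *Suppose that $F$ has infinite support and a finite absolute moment of order $n$. Then some mixture of a finitely supported distribution and the uniform distribution on $[-1,1]$, the latter with positive weight, has the same first $n$ moments as $F$.*

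*Proof of Lemma 4.4.* Let $\mathcal C$ be the convex hull of the curve $(x,x^2,\dots,x^n)$, $x\in\mathbb R$. It consists of the moment vectors of finitely supported distributions. The moment vector $\mathbf m$ of $F$ is interior to $\mathcal C$. Otherwise a separating hyperplane would give a non-zero polynomial $P\ge0$ with $\int P\,dF=0$, and $F$ would have finite support. Let $\mathbf m_0$ be the moment vector of the uniform distribution. For small $a>0$ the vector $(\mathbf m-a\mathbf m_0)/(1-a)$ lies in $\mathcal C$, which proves the lemma.
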